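\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfL}{\mathbf{\Lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The optimal tradeoff between idleness and delay in a multiclass queue with state-dependent arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the single-server queue in which the Poisson arrival rates are determined by the class of the job in service. How short can this queue be if there are $K$ classes, the total arrival rate never exceeds $\lambda>1$, and the server is idle at most a fraction $\eps$ of the time? For exponential service times with means at most one, we find in closed form the least mean queue length over all rate matrices and all non-idling, non-anticipating policies. For fixed $K$ it has order $\eps^{-1/K}$, in place of the classical $\eps^{-1}$. In the same setting, the least $p$-norm of the sojourn time has order $\eps^{-1/(1+p^{-1}+\cdots+p^{1-K})}$ for $1\le p\le2$, and the exponent stays at its value for $p=2$ when $p>2$. For first-in-first-out service and a common service distribution with mean one and finite variance, we obtain the exact asymptotics of the least mean queue length. The exponents are $1,\frac23,\frac47,\frac8{15},\ldots$, and no number of classes brings the order below $\eps^{-1/2}$.
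\end{abstract}
Keywords: Admission control; branching processes; heavy traffic; multiclass queues; scheduling; state-dependent arrival rates.

\section{Introduction}

Ernst, Asmussen and Hasenbein~\cite{EAH} proposed a single-server queue in which class $j$ jobs arrive at rate $\lambda_{ij}$ while a class $i$ job is being served. Their first motivation was a system whose customers see the class in service, and nothing else, before deciding whether to join. They determined when the system is stable and analyzed its busy period. We address the question that this motivation raises: how well can so little information regulate a queue?

There are two classical benchmarks. Suppose that service is exponential with rate one, potential customers arrive at rate $\lambda>1$, and the server may be idle at most a fraction $\eps$ of the time. If customers see nothing, the mean queue length has order $1/\eps$. If they see the queue length, a threshold rule of the kind introduced by Naor~\cite{Naor} reduces it to order $\log(1/\eps)$ (see Spencer et al.~\cite{SSX}, and Qu and Varma~\cite{QV} for general queue-dependent rates).

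One might expect the model of~\cite{EAH} to behave like the first benchmark. Its jobs form a branching process whose law no scheduling policy can alter, so a long queue cannot suppress arrivals. It can only postpone them. We show that each additional class nevertheless changes the heavy-traffic exponent, and we determine by how much. Put
\begin{equation}\label{alpha}
\alpha_K(p)=\frac1{1+p^{-1}+\cdots+p^{1-K}},\qquad\text{so that}\quad
\alpha_K(1)=\frac1K,\quad \alpha_K(2)=\frac{2^{K-1}}{2^K-1}.
\end{equation}
Policies are non-idling and do not know service times in advance. For exponential service times with means at most one, Theorem~\ref{thm:mean} gives the least mean queue length exactly, for every $K$, $\lambda>1$ and $\eps$. For $\lambda=2$ and $\eps=10^{-3}$ it is about $499$, $42$ and $20$ with one, two and three classes, against $8$ with full information. In the same setting, Theorem~\ref{thm:moments} shows that the least $p$-norm of the sojourn time has order $\eps^{-\alpha_K(p\wedge2)}$. Theorem~\ref{thm:fifo} treats first-in-first-out (FIFO) service with a common service distribution of finite variance. The least mean queue length then has order $\eps^{-\alpha_K(2)}$, and we identify the constant.

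For a \emph{given} rate matrix, optimal scheduling is a branching bandit problem, solved by an index rule (Klimov~\cite{Klimov}, Whittle~\cite{Whittle}, Weiss~\cite{Weiss}). Br\'azdil et al.~\cite{BEKL} bound the maximal queue length in a related setting. From the bandit literature we take the conservation inequality (see Bertsimas et al.~\cite{BPT}), the associated stopping problem, and the device of integrating over its parameter (see Scully et al.~\cite{SGH}). Our contribution is the optimization over \emph{all} rate matrices. It rests on an inequality, Lemma~\ref{lem:flow}, that forces a step function with $K$ steps to lie above a fixed curve. The question is in the spirit of the memory--delay tradeoffs of Gamarnik et al.~\cite{GTZ}. Dyadic exponents are familiar from decomposable critical branching processes (Foster and Ney~\cite{FN}), and the numbers $\alpha_K(2)$ also occur for batched bandits (Perchet et al.~\cite{PRCS}).

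Section~\ref{sec:model} describes the model, and Section~\ref{sec:rel} develops the basic inequalities. Sections~\ref{sec:mean} and~\ref{sec:soj} treat the mean queue length and the sojourn time under general policies. Section~\ref{sec:fifo} is devoted to FIFO. Section~\ref{sec:further} applies the method to non-preemptive policies and to concave rewards, and Section~\ref{sec:concl} concludes.

\section{The queueing model}\label{sec:model}

There are $K$ classes. Let $I$ be the class in service, with $I=0$ when the server is idle. While $I=i$, class $j$ jobs arrive at Poisson rate $\lambda_{ij}$. Write $\bar\lambda^i=\sum_j\lambda_{ij}$ and $\bfL=(\lambda_{ij})_{i,j\ge1}$. Sums over classes run from $1$ to $K$ unless indicated otherwise. Service times are independent, with mean $1/\mu_i$ in class $i$. They are exponential in Sections~\ref{sec:cons}, \ref{sec:mean}, \ref{sec:soj} and~\ref{sec:price}, and always have finite variance. The mean offspring matrix is $\bfM=(\lambda_{ij}/\mu_i)_{i,j\ge1}$, and we assume the stability condition $\rho(\bfM)<1$ of~\cite{EAH}. We do not assume that $\bfM$ is irreducible.

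A \emph{policy} serves one job at a time and is non-idling. It may preempt, randomize, and use the whole history of the current busy period. It does not know future arrivals or remaining service times.

Call the jobs that arrive during a job's service its children. The jobs of a busy period then form a subcritical multitype Galton--Watson tree, so their number and their total service time have finite second moments. Steady-state quantities are defined by the renewal-reward theorem. Let $Q_i$ be the number of class $i$ jobs present and $Q=\sum_iQ_i$. Let $T$ be the sojourn time of a typical job, and $\|T\|_p=(\Exp T^p)^{1/p}$.

The time fractions $\pi_i=\Prob(I=i)$ do not depend on the policy. They satisfy
\begin{equation}\label{balance}
\mu_j\pi_j=\pi_0\lambda_{0j}+\sum_i\pi_i\lambda_{ij},\qquad j=1,\ldots,K.
\end{equation}
For $J\subset\{1,\ldots,K\}$ put $\pi(J)=\sum_{i\in J}\pi_i$. For a vector $\xi$, we abbreviate $\pi(\{i:\xi_i>s\})$ to $\pi\{\xi>s\}$.

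Fix $\lambda>1$ and put $a=\lambda-1$. For $0<\eps<1$, let $\cQ_K(\eps)$ be the set of stable $K$-class queues with
\[
\mu_i\ge1\quad(1\le i\le K),\qquad \bar\lambda^i\le\lambda\quad(0\le i\le K),\qquad \pi_0\le\eps .
\]
Classes may be left unused. The interpretation is that potential customers arrive at rate $\lambda$, and one who sees $I=i$ joins as class $j$ with probability $\lambda_{ij}/\lambda$. If all classes have the same service distribution with mean one, a class is just a label, and the last constraint says that the throughput is at least $1-\eps$.

\begin{example}
The \emph{ladder} with parameters $\delta_1,\ldots,\delta_K\in(0,1]$ has all $\mu_k=1$ and
\[
\lambda_{01}=\lambda,\qquad \lambda_{kk}=1-\delta_k,\qquad \lambda_{k,k+1}=a+\delta_k\quad(k<K).
\]
The other rates are zero. Put $q_k=1+a/\delta_k$, which may be any number in $[\lambda,\infty)$, and $P_k=q_k\cdots q_{K-1}$, with $P_K=1$. Equations~\eqref{balance} read $\pi_1\delta_1=\lambda\pi_0$ and $\pi_{k+1}\delta_{k+1}=q_k\pi_k\delta_k$. Hence
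\begin{equation}\label{ladder}
\pi_k=\frac{\pi_K\delta_K}{\delta_kP_k},\qquad \pi_0=\frac{\pi_K\delta_K}{\lambda P_1}.
\end{equation}
\end{example}

\section{Flow and conservation relations}\label{sec:rel}

Throughout this section we fix a queue in $\cQ_K(\eps)$.

\subsection{The flow inequality}

\begin{lemma}\label{lem:flow}
Let $s\ge0$, $0<\beta\le1$ and $u\in[0,s]^K$. Suppose that $u_i=s$ for $i\in J$, and that $\mu_iu_i\ge1+\beta(\bfL u)_i$ for $i\notin J$. Then
\[
(1+as)\pi(J)\ \ge\ \sum_{i\in J}\pi_i\bigl(1+(\bar\lambda^i-1)s\bigr)\ \ge\ 1-\eps-\lambda\eps s-(1-\beta)\sum_i\mu_i\pi_iu_i .
\]
\end{lemma}

\begin{proof}
By~\eqref{balance}, every vector $u$ satisfies
\begin{equation}\label{flowid}
\sum_i\pi_i\bigl(1+\beta(\bfL u)_i-\mu_iu_i\bigr)=1-\pi_0-\beta\pi_0\sum_j\lambda_{0j}u_j-(1-\beta)\sum_i\mu_i\pi_iu_i .
\end{equation}
The bracket on the left is at most $0$ for $i\notin J$, and at most $1+(\bar\lambda^i-1)s\le1+as$ for $i\in J$. On the right, use $\pi_0\le\eps$ and $\sum_j\lambda_{0j}u_j\le\lambda s$.
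\end{proof}

We apply the lemma to two vectors. The first is $r$, where $r_i$ is the mean busy period started by a class $i$ job. It solves $\mu_ir_i=1+(\bfL r)_i$.

The second comes from the equations
\begin{equation}\label{w}
w_i(x)=\min\Bigl\{1,\ \frac{x+(\bfL w(x))_i}{\mu_i}\Bigr\},\qquad x\ge0 .
\end{equation}
They describe the least cost of disposing of a job and its descendants if service costs $x$ per unit time and any job may be discarded at cost one. Iteration from $0$ increases to a solution. The solution is unique, since two solutions satisfy $|w-\tilde w|\le\bfM|w-\tilde w|$. The iteration shows that $w_i$ is concave and non-decreasing, with $0\le w_i(x)\le r_ix$ and $w_i(\mu_i)=1$. Define
\[
x_i=\min\{x:w_i(x)=1\},\qquad \tau_i=1/x_i .
\]
Then $\mu_iw_i(x)=x+(\bfL w(x))_i$ for $x\le x_i$. The derivative $w_i'$ is bounded and vanishes beyond $x_i$. By the Cauchy--Schwarz inequality,
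\begin{equation}\label{CS}
\int_0^{x_i}w_i'(x)\dd x=1,\qquad \int_0^{x_i}w_i'(x)^2\dd x\ge\tau_i .
\end{equation}

Take $\beta=1$ in Lemma~\ref{lem:flow}, first with $u_i=r_i\wedge s$ and $J=\{r>s\}$, and then with $u=s\,w(1/s)$ and $J=\{\tau>s\}$. For both $\xi=r$ and $\xi=\tau$ we obtain
\begin{equation}\label{curve}
\pi\{\xi>s\}\ \ge\ \frac{1-\eps-\lambda\eps s}{1+as},\qquad s\ge0,
\end{equation}
the case $s=0$ being trivial. The left side has at most $K$ steps, so it must exceed the right side considerably. The next lemma makes this quantitative.

\begin{lemma}\label{lem:stair}
Let $\eps\le1/8$, $p\ge1$ and $s_0=1/(4\lambda\eps)$. Suppose that a positive vector $\xi$ satisfies $(1+as)\pi\{\xi>s\}\ge1/8$ for $0\le s\le s_0$. Then
\[
D:=\Bigl(\sum_i\pi_i\xi_i^p\Bigr)^{1/p}\ \ge\ c\,\eps^{-\alpha_K(p)},
\]
where $c>0$ depends only on $\lambda$.
\end{lemma}

\begin{proof}
Let $\sigma_1\ge\cdots\ge\sigma_K$ be the numbers $\xi_i\wedge s_0$, and put $\sigma_{K+1}=0$. The hypothesis at $s_0$ gives $\sigma_1=s_0$. If $\xi_i>\sigma_{k+1}$ then $\xi_i\ge\sigma_k$. Therefore
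\begin{equation}\label{step}
\sigma_k^p\,\pi\{\xi>\sigma_{k+1}\}\le D^p .
\end{equation}
It follows that $1+\sigma_k\le8\lambda(1+D)(1+\sigma_{k+1})^{1/p}$. Iterating gives $s_0\le(8\lambda(1+D))^{1/\alpha_K(p)}$. Finally, the hypothesis at $s=2/\lambda$ gives $D\ge1/(12\lambda)$, so that $1+D\le13\lambda D$.
\end{proof}

\subsection{The conservation inequality}\label{sec:cons}

Now let service times be exponential and fix a policy. Let $t_i$ be the mean sojourn time in class $i$, with $t_i=0$ for an unused class. Little's law gives $\Exp Q_i=\mu_i\pi_it_i$. The following is the usual achievable-region inequality~\cite{BPT}; we include its short proof.

\begin{lemma}\label{lem:cons}
If $v\ge0$ and $\mu_iv_i-(\bfL v)_i\le1$ for all $i$, then
\[
\sum_i\mu_i\pi_i\,v_it_i\ \ge\ \sum_i\mu_i\pi_i\,v_i^2 .
\]
This applies to $v=r$, and to $v=w'(x)$ for almost every $x$.
\end{lemma}

\begin{proof}
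Put $V=\sum_iv_iQ_i$. The jumps of $V^2$ over a regeneration cycle sum to zero. Class $j$ arrivals and class $j$ departures each occur at long-run rate $\mu_j\pi_j$, and $V=0$ when $I=0$. Replacing the jumps by their intensities therefore gives
\[
2\,\Exp\bigl[V\bigl(\mu_Iv_I-(\bfL v)_I\bigr);\,I\ne0\bigr]=2\sum_j\mu_j\pi_jv_j^2 .
\]
The left side is at most $2\Exp V$. For $v=w'(x)$, the quantity $\mu_iv_i-(\bfL v)_i$ equals $1$ if $x<x_i$ and is non-positive if $x>x_i$.
\end{proof}

\section{Mean queue length results}\label{sec:mean}

Under preemptive last-come-first-served (LCFS) service, a job stays until it and all its descendants have been served. Thus $t_i=r_i$ for this policy.

\begin{theorem}\label{thm:mean}
Let service times be exponential, and put $A=(a+\eps)/(\lambda\eps)$. The minimum of $\Exp Q$ over all queues in $\cQ_K(\eps)$ and all policies is
\[
L_K(\eps)=\begin{cases}
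\displaystyle\frac{a+\eps}{a^2}\,K\bigl(A^{1/K}-1\bigr)-\frac{1-\eps}{a}&\text{if }A\ge\lambda^K,\\[3mm]
\displaystyle\sum_{n\ge1}\Bigl(1-\eps\,\frac{\lambda^n-1}{a}\Bigr)^+&\text{if }A\le\lambda^K .
\end{cases}
\]
In the first case it is attained by the ladder with $q_1=\cdots=q_K=A^{1/K}$ under preemptive LCFS. In particular, for fixed $K$,
\[
L_K(\eps)\sim K\bigl(\lambda(\lambda-1)^{K-1}\eps\bigr)^{-1/K},\qquad \eps\to0 .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cons} to $v=w'(x)$ and integrate over $x$. By~\eqref{CS} and $\mu_i\ge1$,
\[
\Exp Q\ \ge\ \sum_i\pi_i\tau_i=\frac1a\int_1^\infty\pi\{1+a\tau>y\}\dd y .
\]
In the variable $y=1+as$, inequality~\eqref{curve} becomes
\[
\pi\{1+a\tau>y\}\ \ge\ \frac{\lambda\eps}{a}\Bigl(\frac Ay-1\Bigr),\qquad y\ge1 .
\]
Let $y_1\ge\cdots\ge y_K$ be the numbers $(1+a\tau_i)\wedge A$, and put $y_{K+1}=1$. The last bound is positive for $y<A$, so $y_1=A$. Its left side is constant on each interval $[y_{k+1},y_k)$. Using the bound at the left endpoints, and then the arithmetic-geometric mean inequality, we get
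\begin{align}
\sum_i\pi_i\tau_i&\ge\frac{\lambda\eps}{a^2}\sum_k(y_k-y_{k+1})\Bigl(\frac A{y_{k+1}}-1\Bigr)\notag\\
&=\frac{\lambda\eps}{a^2}\Bigl[A\sum_k\Bigl(\frac{y_k}{y_{k+1}}-1\Bigr)-(A-1)\Bigr]\notag\\
&\ge\frac{\lambda\eps}{a^2}\Bigl[AK\bigl(A^{1/K}-1\bigr)-(A-1)\Bigr].\label{taubound}
\end{align}
This is the first expression in the theorem, because $\lambda\eps A=a+\eps$ and $\lambda\eps(A-1)=a(1-\eps)$.

Suppose that $q=A^{1/K}\ge\lambda$, and take the ladder with all $\delta_k=a/(q-1)$. Then $\pi_k=\lambda\pi_0(q-1)q^{k-1}/a$. Summing gives $1-\pi_0=\lambda\pi_0(A-1)/a$, so $\pi_0=\eps$. With $r_{K+1}=0$, the equations for $r$ read
\begin{equation}\label{rladder}
1+ar_k=q(1+ar_{k+1}),\qquad\text{whence}\quad 1+ar_k=q^{K+1-k}.
\end{equation}
Under preemptive LCFS,
\[
\Exp Q=\sum_k\pi_kr_k=\frac{\lambda\eps(q-1)}{a^2}\sum_k\bigl(A-q^{k-1}\bigr),
\]
which equals the right side of~\eqref{taubound}.

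It remains to treat $A\le\lambda^K$. Level crossing gives $\Prob(Q=n+1)\le\lambda\Prob(Q=n)$, and therefore
\[
\Prob(Q\ge n)\ge\bigl(1-\eps(\lambda^n-1)/a\bigr)^+ .
\]
Summing over $n$ gives the lower bound. Let $(p_n)$ be the distribution for which all these tail bounds are equalities. It has $p_0=\eps$ and $p_{n+1}\le\lambda p_n$, and it is supported on $\{0,\ldots,K\}$ because $A\le\lambda^K$. Take $\mu_i=1$ and $\lambda_{n,n+1}=p_{n+1}/p_n$ for $0\le n<K$, with $0/0=0$ and all other rates zero. Under preemptive LCFS we have $I=Q$, and $Q$ is a birth-and-death process with stationary law $(p_n)$.
\end{proof}

\begin{remark}
The level crossing bound holds for any admission rule, including rules that see the queue length. Thus $\lceil\log_\lambda A\rceil$ classes are as good as full information. With fewer classes, the scheduler is free to signal congestion through its choice of job, but by Theorem~\ref{thm:mean} no such scheme improves on the ladder under LCFS.
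\end{remark}

\begin{remark}
The gain disappears if heavy traffic is approached near a fixed irreducible matrix. Suppose that the entries of $\bfM$ that are at least $\eta\in(0,1]$ form a strongly connected graph. Then $\min_ir_i\ge\eta^{K-1}\max_ir_i$, and $\max_ir_i\ge(1-\eps)/(\lambda\eps)$ by~\eqref{curve}. Lemma~\ref{lem:cons} with $v=r$ gives $\Exp Q\ge\eta^{2K-2}(1-\eps)^2/(\lambda\eps)$ for every policy.
\end{remark}

\section{Sojourn time results}\label{sec:soj}

The optimal ladder keeps its rare class~1 jobs for a mean time of order $1/\eps$. We now ask what remains possible when long delays carry more weight.

\begin{theorem}\label{thm:moments}
Let service times be exponential and $1\le p<\infty$. There are positive constants $c=c(\lambda,p)$ and $C=C(\lambda,p,K)$ such that, for $\eps\le1/8$,
\[
c\,\eps^{-\alpha_K(p\wedge2)}\ \le\ \inf\|T\|_p\ \le\ C\,\eps^{-\alpha_K(p\wedge2)},
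\]
where the infimum is over $\cQ_K(\eps)$ and all policies. For $p\ge2$ the upper bound is achieved under FIFO.
\end{theorem}

In particular, $\Exp T^2$ is at least of order $1/\eps$, whatever the number of classes and whatever the policy.

\begin{proof}
\emph{Lower bound.} By monotonicity of the norms we may assume $p\le2$. The throughput is at most $\lambda$, so Jensen's inequality gives $\lambda\Exp T^p\ge\sum_i\mu_i\pi_it_i^p$.

If $p=2$, Lemma~\ref{lem:cons} with $v=r$ and the Cauchy--Schwarz inequality give
\[
\sum_i\mu_i\pi_it_i^2\ \ge\ \sum_i\mu_i\pi_ir_i^2\ \ge\ \sum_i\pi_ir_i^2 .
\]
If $p<2$, we use the inequality $v^2-tv\ge\frac12v^2-t\min(v,2t)$, valid for $v,t\ge0$. With Lemma~\ref{lem:cons} it gives
\[
\frac12\sum_i\mu_i\pi_i\,w_i'(x)^2\ \le\ \sum_i\mu_i\pi_i\,t_i\min\bigl(w_i'(x),2t_i\bigr).
\]
Multiply by $x^{1-p}$ and integrate. By~\eqref{CS}, $\int w_i'(x)^2x^{1-p}\dd x\ge\tau_i^p$. Splitting the other integral at $1/t_i$, we find
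\[
\int_0^\infty t_i\min\bigl(w_i'(x),2t_i\bigr)x^{1-p}\dd x\ \le\ \Bigl(\frac2{2-p}+1\Bigr)t_i^p .
\]
Thus $\sum_i\pi_i\tau_i^p$ is at most a constant times $\sum_i\mu_i\pi_it_i^p$. In both cases the lower bound now follows from~\eqref{curve} and Lemma~\ref{lem:stair}.

\smallskip
\emph{Upper bound for $p\le2$.} For any ladder, \eqref{ladder} and $q_k\ge a/\delta_k$ give
\begin{equation}\label{ladderbd}
\pi_k\le C\,\delta_{k+1}\cdots\delta_K,\qquad 0\le k\le K .
\end{equation}
Put $\omega_K=1$ and $\omega_{k-1}=\omega_k\delta_k/(2\lambda)$, so that $\sum_k\omega_k\le2$. We use the following policy. After each arrival or departure, draw a non-empty class with probability proportional to $\omega_k$, and serve its oldest job until the next arrival or departure. Call such an interval a step.

Let $d_k(n)=\Prob(I=k,Q_k=n)$ for $n\ge1$. If $Q_k=n$ at a draw, then class $k-1$ is at most $\delta_k/(2\lambda)$ times as likely to be drawn as class $k$. The mean step length is $1/(1+\lambda)$ for class $k-1$, and at least that for class $k$. Hence $\Prob(I=k-1,Q_k=n)\le\delta_kd_k(n)/(2\lambda)$; for $k=1$ this probability is zero. Level crossing for $Q_k$ now gives
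\[
d_k(n+1)\le(1-\delta_k/2)\,d_k(n).
\]
But $d_k(n)$ is also the rate of arrivals that bring $Q_k$ to $n$. So the position of an arriving class $k$ job within its class has $p$-norm at most $C/\delta_k$.

While $Q_k>0$, each step ends in a class $k$ departure with conditional probability at least $\kappa=\omega_k/(2+2\lambda)$. Its conditional length is dominated by a standard exponential. By Minkowski's inequality, the time to the next class $k$ departure has conditional $p$-norm at most $C\sum_{n\ge0}(1-\kappa)^{n/p}\le C'/\omega_k$. A second use of that inequality bounds the $p$-norm of the class $k$ sojourn time by $C/(\delta_k\omega_k)\le C'/(\delta_k\cdots\delta_K)$.

Choose $\delta_k=N^{-p^{k-K}}$ with $N\ge1$. By~\eqref{ladderbd}, $\pi_0\le CN^{-1/\alpha_K(p)}$ and
\[
(1-\pi_0)\,\Exp T^p\le C\sum_k\frac{\delta_{k+1}\cdots\delta_K}{(\delta_k\cdots\delta_K)^p}=CKN^p .
\]
It suffices to let $N$ be a large multiple of $\eps^{-\alpha_K(p)}$.

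\smallskip
\emph{Upper bound for $p\ge2$.} Take the ladder with $\delta_{k+1}=\delta_k^2/(2\lambda)$ under FIFO. Then
\begin{equation}\label{prod}
\delta_1\cdots\delta_K\asymp\delta_K^2/\delta_1\asymp\delta_K^{1/\alpha_K(2)} .
\end{equation}
If a class $k$ job has $N_j$ children of class $j$, then
\[
f_k(\theta):=\Exp\prod_j(1+\theta_j)^{N_j}-1=\frac{(\bfM\theta)_k}{1-(\bfM\theta)_k}
\]
whenever $\theta\ge0$ and $(\bfM\theta)_k<1$. For $\theta_k=\delta_k/4$ we have $(\bfM\theta)_k\le(1-\delta_k/2)\theta_k$, and so
\[
f_k(\theta)\le(1-\delta_k/4)\theta_k\le(1-\delta_K/4)\theta_k .
\]
The map $f$ is monotone and convex, with $f(0)=0$. Its $n$th iterate at $\theta$ is therefore at most $(1-\delta_K/4)^n\theta$. Let $Z_n$ be the size of generation $n$ in a busy period. Since $\theta_K$ is the smallest coordinate of $\theta$,
\[
\sum_{n\ge0}\Exp\bigl[(1+\theta_K)^{Z_n}-1\bigr]\le\frac{\delta_1}{\delta_K},
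\qquad\text{and hence}\quad \sum_{n\ge0}\Exp Z_n^{p+1}\le C\,\delta_1\delta_K^{-p-2}.
\]

Let $U_n$ be the total service time of generation $n$, with $U_{-1}=0$. Then $\Exp U_n^{p+1}\le C\Exp Z_n^{p+1}$. FIFO serves the generations in order, so a job of generation $n$ stays at most $U_{n-1}+U_n$. By Young's inequality, the sum of the $p$th powers of the sojourn times in a busy period has mean at most $C\delta_1\delta_K^{-p-2}$.

By~\eqref{ladderbd} and~\eqref{prod}, we can arrange $\pi_0\le\eps$ with $\delta_K\asymp\eps^{\alpha_K(2)}$. The mean number of jobs in a busy period is then $(1-\pi_0)/(\lambda\pi_0)\ge\delta_1\delta_K^{-2}/C$. Thus $\Exp T^p\le C\delta_K^{-p}$, as required.
\end{proof}

\section{FIFO results}\label{sec:fifo}

In this section all classes have one service distribution, with mean one and second moment $b<\infty$. Thus $\bfM=\bfL$.

\subsection{The mean queue length}

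Let $h_n(i)$ be the $i$th row sum of $\bfM^n$, which is the mean size of the $n$th generation below a class $i$ job. The usual second moment computation for branching processes gives an analogue of the Pollaczek--Khinchine formula.

\begin{proposition}\label{prop:PK}
Under FIFO, $\Exp Q=b\,\cE+(1-\pi_0)(1-b/4)$, where
\[
\cE=\sum_i\pi_i\sum_{n\ge0}\Bigl(\frac{h_n(i)+h_{n+1}(i)}2\Bigr)^2 .
\]
\end{proposition}

\begin{proof}
FIFO serves the family tree in breadth-first order. A job $y$ other than the root waits for the remaining service of its parent, and then for each job $z$ strictly between that parent and $y$. The children of a class $i$ job wait for their parent a total mean time $\frac b2h_1(i)$. Each pair $(y,z)$ contributes mean one, since $z$ has not begun service when $y$ arrives.

In such a pair, $y$ and $z$ belong to the subtrees of two different children of their last common ancestor. There are two possibilities. Either both lie $n\ge1$ generations below the ancestor and $z$ comes from the earlier child, or $z$ lies $n\ge1$ generations below it, $y$ lies $n+1$ generations below it, and $y$ comes from the earlier child. A class $i$ job has on average $\frac b2\lambda_{ij}\lambda_{il}$ pairs of children with the earlier of class $j$ and the later of class $l$. The two possibilities therefore contribute $\frac b2h_n(i)^2$ and $\frac b2h_n(i)h_{n+1}(i)$.

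Class $i$ jobs are served at rate $\pi_i$, so Little's law gives
\[
\Exp Q=1-\pi_0+\frac b2\sum_i\pi_i\sum_{n\ge0}h_{n+1}(i)\bigl(h_n(i)+h_{n+1}(i)\bigr).
\]
The inner sum equals $\frac12\sum_{n\ge0}(h_n(i)+h_{n+1}(i))^2-\frac12$.
\end{proof}

\subsection{Heavy-traffic asymptotics}

Let $F_K(\eps)$ be the infimum of $\Exp Q$ over $\cQ_K(\eps)$ under FIFO, and put $F_\infty(\eps)=\inf_KF_K(\eps)$.

\begin{theorem}\label{thm:fifo}
Write $\alpha=\alpha_K(2)=2^{K-1}/(2^K-1)$. For a common service distribution with mean one and second moment $b<\infty$, the following hold.

\noindent{\rm(i)} $F_K(\eps)\asymp\eps^{-\alpha}$ for all $K\ge1$ and $\eps\le1/8$, with constants depending only on $\lambda$ and $b$.

\noindent{\rm(ii)} For fixed $K$, as $\eps\to0$,
\[
F_K(\eps)\sim b\,c_K\,\eps^{-\alpha},\qquad c_K=\alpha^{-1}\,2^{-K/(2^K-1)}\,\lambda^{-\alpha}(\lambda-1)^{\alpha-1}.
\]

\noindent{\rm(iii)} $F_\infty(\eps)\sim b\big/\sqrt{(\lambda-1)\eps}$ as $\eps\to0$.
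\end{theorem}

By (i), the best order $\eps^{-1/2}$ is reached exactly when $K\ge\log_2\log(1/\eps)-O(1)$.

\begin{proof}
By Proposition~\ref{prop:PK} it is enough to study $\cE$. We first derive a lower bound for all queues and an upper bound for ladders.

\smallskip
\emph{A lower bound for all queues.} Let $\eps\le1/8$. For $0\le\beta\le1$ put
\[
\xi=\sum_{n\ge0}\beta^nh_n,\qquad m=\sum_i\pi_i\xi_i,\qquad R=\frac1m\sum_i\pi_i\xi_i^2 .
\]
Then $\xi_i=1+\beta(\bfL\xi)_i\ge1$. The continuous function $(1-\beta)m$ equals $1-\pi_0$ at $\beta=0$ and vanishes at $\beta=1$. Fix $\beta$ so that it equals $1/2$. Lemma~\ref{lem:flow} with $u_i=\xi_i\wedge s$ gives
\begin{equation}\label{curve2}
(1+as)\,\pi\{\xi>s\}\ \ge\ \tfrac12-\eps-\lambda\eps s,\qquad s\ge0 .
\end{equation}
We have $\sum_n\beta^n(h_n(i)+h_{n+1}(i))/2\ge\xi_i-\frac12$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ER}
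\cE\ \ge\ (1-\beta^2)\sum_i\pi_i\bigl(\xi_i-\tfrac12\bigr)^2\ \ge\ \Bigl(1-\frac1{4m}\Bigr)(R-1)\ \ge\ \frac{R-1}2 .
\end{equation}
Since $\sum_i\pi_i\le1$, we also have
\begin{equation}\label{var}
R\ \ge\ m+\frac1m\sum_i\pi_i(\xi_i-m)^2 .
\end{equation}
Now $b\ge1$ and $\cE\ge(1-\pi_0)/4$, so Proposition~\ref{prop:PK} gives $\Exp Q\ge\cE+\frac12$. Together with $R\ge m$, this yields
\begin{equation}\label{QD}
2\,\Exp Q\ \ge\ R\ \ge\ \Bigl(\sum_i\pi_i\xi_i^2\Bigr)^{1/2}.
\end{equation}

\smallskip
\emph{An upper bound for ladders.} Let $H_k=(\sum_nh_n(k)^2)^{1/2}$. By convexity, $\cE\le\sum_k\pi_kH_k^2$. In a ladder, $H_K^2=1/(\delta_K(2-\delta_K))$. For $k<K$, the recursion $h_{n+1}=\bfM h_n$ and the triangle inequality give
\[
H_k\le1+(1-\delta_k)H_k+(a+\delta_k)H_{k+1},
\]
that is, $H_k+1/a\le q_k(H_{k+1}+1/a)$. With~\eqref{ladder} we obtain
\begin{equation}\label{Eup}
\cE\le\Gamma\sum_k\frac{P_k}{\delta_k},\qquad \pi_0\le\frac{\delta_K}{\lambda P_1}.
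\end{equation}
Here $\Gamma=\delta_K(H_K+1/a)^2$ is at most $(1+1/a)^2$, and tends to $1/2$ as $\delta_K\to0$.

\smallskip
\emph{Proof of} (i). The lower bound follows from~\eqref{curve2}, \eqref{QD} and Lemma~\ref{lem:stair}.

For the upper bound, put $N=\lambda\eps^{-\alpha}$ and $K'=\min(K,\lfloor\log_\lambda N\rfloor)$. Define $\gamma\ge1$ by $N=\lambda^{K'}\gamma^{2^{K'-1}}$. Use the ladder with $K'$ classes, $\delta_{K'}=1/N$, and $q_k=\lambda\gamma^{2^{k-1}}$ for $k<K'$. For these $k$,
\[
P_k/\delta_k\le P_kq_k/a=N\lambda^{1-k}/a .
\]
So~\eqref{Eup} gives $\cE\le C(\lambda)N$ and $\pi_0\le\gamma/N^2$. If $K'=K$ then $\gamma\le N^{2^{1-K}}$, and otherwise $\gamma\le\lambda$. In both cases $\pi_0\le\eps$.

\smallskip
\emph{Proof of} (ii). For $s_1,\ldots,s_K>0$ define
\[
\Psi(s)=s_K+\sum_{k<K}\frac{s_k^2}{2a\,s_Ks_{k+1}} .
\]
Call its terms $u_0=s_K,u_1,\ldots,u_{K-1}$. The product $\prod_{k=0}^{K-1}u_k^{2^{-k}}$ telescopes to $s_1(2a)^{1-1/\alpha}$. Apply the arithmetic-geometric mean inequality with weights $\alpha2^{-k}$, and use $\sum_{k<K}k2^{-k}=2-(K+1)2^{1-K}$. The result is
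\begin{equation}\label{Psi}
\Psi(s)\ge c_K(2\lambda s_1)^\alpha,
\end{equation}
with equality if $s_k^2=2^{1-k}a\,s_K^2s_{k+1}$ for all $k<K$.

For the upper bound, take this equality case with $s_1=1/(2\lambda\eps)$. As $\eps\to0$, both $s_K$ and the ratios $s_k/s_{k+1}$ tend to infinity. We may therefore use the ladder with $\delta_K=1/(2s_K)$ and $q_k=s_k/s_{k+1}$ for $k<K$. It has $P_k=s_k/s_K$ and $1/\delta_k\le q_k/a$. By~\eqref{Eup}, $\pi_0\le\eps$ and $\cE\le2\Gamma\Psi(s)\sim c_K\eps^{-\alpha}$.

For the lower bound, put $N=\eps^{-\alpha}$. It suffices to consider a sequence of queues with $\eps\to0$ and $\cE=O(N)$. By~\eqref{ER} and~\eqref{var}, $m\le R=O(N)$, and so $\sum_i\pi_i\xi_i^2=O(N^2)$. Number the classes so that $\xi_1\ge\cdots\ge\xi_K$. Then
\begin{equation}\label{ends}
\xi_K\le\frac m{1-\eps},\qquad \xi_1\ge\frac{1-2\eps}{2\lambda\eps}\asymp N^{2-2^{1-K}},
\end{equation}
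the second inequality by~\eqref{curve2} at $s=\xi_1$. Whenever $\xi_{k+1}=o(1/\eps)$, inequality~\eqref{curve2} at $s=\xi_{k+1}$ gives
\begin{equation}\label{rec}
\pi_1+\cdots+\pi_k\ge\frac{1-o(1)}{2(1+a\xi_{k+1})},\qquad\text{and hence}\quad \xi_k^2=O(N^2\xi_{k+1}).
\end{equation}
Induction downwards from $k=K$ shows that $\xi_k=O(N^{2-2^{k-K}})$, which is $o(1/\eps)$ for $k\ge2$. So~\eqref{rec} holds for all $k<K$. Induction upwards from $k=1$, using~\eqref{ends} and~\eqref{rec}, gives the reverse bounds. Thus
\[
\xi_k\asymp N^{2-2^{k-K}}\quad(1\le k\le K),\qquad m\asymp N .
\]
For $j<k<K$ we now have $\pi_j=O(N^2/\xi_j^2)=O(1/\xi_{j+1})=o(1/\xi_{k+1})$. So~\eqref{rec} gives $\pi_k\ge(1-o(1))/(2a\xi_{k+1})$. Moreover $m=o(\xi_k)$ for $k<K$. Insert these facts in~\eqref{ER} and~\eqref{var}, and use~\eqref{ends} and~\eqref{Psi}. We obtain
\[
\cE\ \ge\ (1-o(1))\,\Psi(\xi_1,\ldots,\xi_{K-1},m)\ \ge\ (1-o(1))\,c_K\eps^{-\alpha}.
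\]

\smallskip
\emph{Proof of} (iii). For the upper bound, take $\delta_K=\sqrt{a\eps}$ and $q_k=\lambda$ for $k<K-1$. Choose $K$ and $q_{K-1}\in[\lambda,\lambda^2]$ so that $P_1=\delta_K/(\lambda\eps)$. Then $\pi_0\le\eps$, and~\eqref{Eup} gives
\[
\cE\le\bigl(\tfrac12+o(1)\bigr)\Bigl(\frac1{\delta_K}+\frac{\lambda P_1}a+O(1)\Bigr)\sim(a\eps)^{-1/2}.
\]

For the lower bound, consider queues with any numbers of classes, with $\eps\to0$ and $\cE=O(\eps^{-1/2})$. Then $m\le R=O(\eps^{-1/2})$. Let $\nu_0$ be the row vector $(\pi_0\lambda_{0j})_j$, and put $\nu_n=\nu_0\bfM^n$. By~\eqref{balance}, $(\pi_1,\ldots,\pi_K)=\sum_{n\ge0}\nu_n$. The total mass $|\nu_n|$ is at most $\eps\lambda^{n+1}$.

Identity~\eqref{flowid} with $u=\xi$ gives $\beta\nu_0\xi=\frac12-\pi_0$. Also $\nu_{n+1}\xi\ge\beta\nu_{n+1}\xi=\nu_n\xi-|\nu_n|$. For each fixed $n$ we thus have $\nu_n\xi-m|\nu_n|\ge\frac12-o(1)$. Applying the Cauchy--Schwarz inequality to each $\nu_n$ gives
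\[
\liminf\ \eps\sum_i\pi_i(\xi_i-m)^2\ \ge\ \frac14\sum_{n\ge0}\lambda^{-n-1}=\frac1{4a}.
\]
By~\eqref{var},
\[
R\ \ge\ m+\frac{1-o(1)}{4a\eps m}\ \ge\ (1-o(1))(a\eps)^{-1/2}.
\]
Since $R=O(\eps^{-1/2})$, this also forces $m\to\infty$. Now apply~\eqref{ER}.
\end{proof}

\section{Further applications}\label{sec:further}

\subsection{Non-preemptive policies}

The exponent $1/K$ requires neither preemption nor exponential service times.

\begin{proposition}\label{prop:np}
Let all classes have one service distribution, with mean one and second moment $b<\infty$. For fixed $K$ and $\eps\to0$, the infimum of $\Exp Q$ over $\cQ_K(\eps)$ and all non-preemptive policies is $\frac b2L_K(\eps)+O(1)$.
\end{proposition}

\begin{proof}
Give each class $j$ job a weight $v_j\ge0$. Consider the $n$th service of a busy period. Let $I_n$ be its class, $V_n$ the weight left waiting at its start, and $Y_n$ the weight arriving during it. By telescoping,
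\[
\sum_n\bigl[(V_n+Y_n)^2-(V_n+v_{I_n})^2\bigr]=-v_{I_1}^2 .
\]
Given the past and $I_n=i$, the variable $Y_n$ has mean $(\bfL v)_i$ and second moment $b(\bfL v)_i^2+\sum_j\lambda_{ij}v_j^2$. Every job but the first is a child, so the squared weights cancel in expectation. What remains is
\[
\Exp\sum_nV_n\,(v-\bfL v)_{I_n}=\frac b2\,\Exp\sum_n(\bfL v)_{I_n}^2 .
\]
Let $W$ be the long-run sum, per unit time, of the numbers of jobs left waiting at service starts. Then $0\le\Exp Q-W\le1+b\lambda/2$. Taking $v=w'(x)$ and integrating over $x$, we get
\begin{equation}\label{W}
W\ \ge\ \frac b2\sum_i\pi_i\int_0^\infty\bigl(\bfL w'(x)\bigr)_i^2\dd x .
\end{equation}
For $x<x_i$ the integrand is $(w_i'(x)-1)^2$, so the integral is at least $\tau_i-2$ by~\eqref{CS}. The lower bound follows from~\eqref{taubound}, which involves only the rates.

For the upper bound, take the ladder of Theorem~\ref{thm:mean} and give non-preemptive priority to the classes with larger indices. Here $w_k(x)=\min(1,r_kx)$ solves~\eqref{w}, and $x_k=1/r_k$ increases with $k$. If $x_{I_n}<x$, then $V_n=0$ for $v=w'(x)$. So~\eqref{W} is an equality. Its $k$th integral is at most $r_k+\lambda^2r_{k+1}$. By~\eqref{rladder}, $r_{k+1}\le r_k/q$. Hence $W\le\frac b2(1+\lambda^2/q)L_K(\eps)$, and $L_K(\eps)=O(q)$.
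\end{proof}

\subsection{Concave rewards}\label{sec:price}

When arrivals are steered by prices, varying their rate is itself costly. Let service be exponential with rate one in every class, and let an arrival rate $z\in[0,\lambda]$ earn reward at rate $G(z)$. Assume that $G\in C^2$, $G''<0$ and $G'(1)>0$. Since $\sum_{i\ge0}\pi_i\bar\lambda^i=1-\pi_0$, the lost reward satisfies
\begin{equation}\label{loss}
G(1)-\sum_{i=0}^K\pi_iG(\bar\lambda^i)\ \asymp\ \pi_0+\sum_i\pi_i(\bar\lambda^i-1)^2 .
\end{equation}
With full information, quadratic losses of this kind lead to square-root tradeoffs; see Berry and Gallager~\cite{BG}, and Kim and Randhawa~\cite{KR}.

\begin{theorem}\label{thm:price}
In this setting, fix $K$ and consider the stable queues with all $\bar\lambda^i\le\lambda$ and lost reward at most $\eps$. As $\eps\to0$, the least mean queue length has order $\eps^{-2^{K-1}/(2^K-1)}$ over all policies, and order $\eps^{-(K+1)/(2K)}$ under FIFO.
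\end{theorem}

\begin{proof}
Let $p=1$ for general policies and $p=2$ for FIFO. Put $e=\sum_{k=0}^{K-1}(2/p)^k$ and $d=\eps^{-1/(2e)}$. In both cases the claimed order is $m:=d/\sqrt\eps$. Constant factors in $\eps$ are immaterial.

For the lower bound, suppose that the right side of~\eqref{loss} is at most $\eps\le1/8$. Let $\xi=\tau$ if $p=1$, and let $\xi$ be as in~\eqref{curve2} if $p=2$. Define $D$, $s_0$ and $\sigma_k$ as in Lemma~\ref{lem:stair}. Then $D\le2\Exp Q$, by the proof of Theorem~\ref{thm:mean} or by~\eqref{QD}. For $s\le s_0$ and $J=\{\xi>s\}$, the second inequality in Lemma~\ref{lem:flow} and the Cauchy--Schwarz inequality give
\[
\tfrac18\le\pi(J)+s\sqrt{\eps\,\pi(J)}\le(1+\sqrt\eps\,s)\sqrt{\pi(J)} .
\]
Put $z_k=1+\sqrt\eps\,\sigma_k$. By~\eqref{step}, $z_k\le64(1+\sqrt\eps D)z_{k+1}^{2/p}$. Since $z_{K+1}=1$ and $z_1\ge\eps^{-1/2}/(4\lambda)$, we get $1+\sqrt\eps D\ge cd$, as required.

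For the upper bound, define instead $z_{K+1}=1$, $z_k=d\,z_{k+1}^{2/p}$ and $s_k=z_k/\sqrt\eps$. Then $s_1=1/\eps$, $s_K=m$ and $s_k\ge d\,s_{k+1}$. Take as the only non-zero rates
\[
\lambda_{01}=\lambda,\qquad \lambda_{kk}=1-\delta_k\ \text{ with }\ \delta_k=z_{k+1}^2/s_k,\qquad \lambda_{k,k+1}=\eps s_{k+1}\quad(k<K).
\]
For $k<K$ we have $\lambda_{k,k+1}=\delta_ks_k/s_{k+1}\in[\delta_k,1/d]$, so these rates are admissible for small $\eps$. Equations~\eqref{balance} give $\pi_k=\pi_K/z_{k+1}^2$ and $\pi_0\le\eps$. Each term on the right of~\eqref{loss} is therefore at most $\eps$.

Set $r_{K+1}=H_{K+1}=0$. Since $\delta_k\ge1/s_k$, we have $r_k/s_k\le1+r_{k+1}/s_{k+1}$, and so $r_k\le Ks_k$. If $p=1$, preemptive LCFS gives
\[
\Exp Q\le K\sum_ks_k/z_{k+1}^2=K^2m .
\]
Solving the recursion for $h_n(k)$ and using Young's convolution inequality gives $H_k\le\delta_k^{-1/2}+(s_k/s_{k+1})H_{k+1}$, and so $H_k\le Ks_k/\sqrt m$. If $p=2$, then
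\[
\cE\le\sum_k\pi_kH_k^2\le\frac{K^2}m\sum_k\frac{s_k^2}{z_{k+1}^2}=K^3m,
\]
and Proposition~\ref{prop:PK} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have measured how well a queue can be regulated when arrivals respond only to the class in service. For exponential service, the least mean queue length is given by one formula, which passes from order $1/\eps$ at $K=1$ to the full-information optimum at $K=\lceil\log_\lambda A\rceil$. Higher moments of the sojourn time improve more slowly, and from the second moment onwards no policy beats the exponent attained by FIFO. Under FIFO with a common service distribution of finite variance, about $\log_2\log(1/\eps)$ classes already give the best possible order $\eps^{-1/2}$.

Several questions remain. We have not found the asymptotic constants in Theorem~\ref{thm:moments} for $p>1$. Policies that know service times in advance are outside our framework. Finally, the joining probabilities here are chosen by a designer, and it would be interesting to know how much of the gain survives when they must form an equilibrium among self-interested customers.

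\end{document}
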